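\documentclass[prl,amsmath,amssymb,twocolumn,10pt]{revtex4-1}
\usepackage{hyperref}

\newcommand{\Li}{\mathrm{Li}}
\newcommand{\Ai}{\mathrm{Ai}}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Pd}{\Phi_{\rm drop}}
\newcommand{\eps}{\varepsilon}
\newcommand{\finis}{\hfill$\square$}

\begin{document}

\title{Short-time height distribution in the 1D KPZ equation from a sum of exponential variables}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give a short proof of the early time law $P(H,t)\sim\exp(-\Pd(H)/\sqrt t)$ found by Le Doussal, Majumdar, Rosso and Schehr for the height of the one-dimensional Kardar-Parisi-Zhang (KPZ) equation in the droplet geometry. We prove it for every real $H$, both as a locally uniform logarithmic estimate of the density and as a large deviation principle. The input is the known finite-time generating function, which identifies $e^H$ in law with a sum of independent exponential variables weighted by the Airy point process. Given the weights, an elementary inequality determines the density up to a subexponential factor. On the scale $1/\sqrt t$ only the largest weight fluctuates, and its cost produces the second branch of $\Pd$ without any analytic continuation.
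\end{abstract}

\maketitle

The Kardar-Parisi-Zhang (KPZ) equation \cite{KPZ} is the basic continuum model of a randomly growing interface. In natural units and in one dimension it reads
\begin{equation}
\partial_t h=\partial_x^2h+(\partial_xh)^2+\sqrt2\,\xi(x,t),
\end{equation}
with $\xi$ a standard space-time white noise. Its droplet solution is $h=\ln Z$, where $Z$ solves the It\^o equation $\partial_tZ=\partial_x^2Z+\sqrt2\,\xi Z$ with $Z(x,0)=\delta(x)$. The law of the shifted height
\begin{equation}
H(t)=h(x,t)+\frac{x^2}{4t}+\frac t{12}+\frac12\ln(4\pi t)
\end{equation}
does not depend on $x$ \cite{ACQ}, and is characterized at all times by an exact generating function \cite{SS,CLR,Dot,ACQ}.

From this generating function, Le Doussal, Majumdar, Rosso and Schehr \cite{LMRS} derived the short-time form $P(H,t)\sim e^{-\Pd(H)/\sqrt t}$ of the density, with an explicit $\Pd$. Their derivation sums the leading terms of a trace expansion, assumes the large deviation form, and inverts a Legendre transform. This reaches only $H\le H_c=\ln\zeta(3/2)$. For $H>H_c$ they used an analytic continuation modeled on Ref.~\cite{DL}. The formula was later recovered from the weak noise theory by inverse scattering \cite{KL21}.

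Rigorous work has followed the weak noise route. Lin and Tsai \cite{LT} proved a Freidlin-Wentzell principle, which gives the rate function as a variational problem over space-time potentials. Its center and tails were found in \cite{LT,GLT}. Tsai \cite{Tsai} then analyzed the minimizers through the nonlinear Schr\"odinger system and a Riemann-Hilbert problem. He obtained the explicit formula up to a second threshold larger than $H_c$, and beyond it under an additional assumption on the zeros of the scattering coefficients (Corollary 2.5 and Assumption 2.4 there). We know of no earlier unconditional proof for all $H$. Can the whole function be obtained directly from the generating function?

In this Letter we show that it can. Let $\Li_\nu$ denote the polylogarithm. For $H\le H_c$ put
\begin{equation}\label{branch1}
\Pd(H)=\frac{-1}{\sqrt{4\pi}}\min_{z\ge-1}\big[ze^H+\Li_{5/2}(-z)\big],
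\end{equation}
and for $H\ge H_c$ put
\begin{multline}\label{branch2}
\Pd(H)=\frac{-1}{\sqrt{4\pi}}\max_{-1\le z<0}\Big[ze^H+\Li_{5/2}(-z)\\
-\frac{8\sqrt\pi}3\big(-\ln(-z)\big)^{3/2}\Big].
\end{multline}
The extremum in (\ref{branch2}) is printed as a minimum in \cite{LMRS}. The bracket is unbounded below, and the stationary point used there is its maximum, as noted in \cite{Tsai}.

\medskip
{\bf Theorem.} {\it For the droplet initial condition and $0<t\le1$, the height $H(t)$ has a continuous density $P(H,t)$, and
\begin{equation}\label{main}
\lim_{t\to0}\sqrt t\,\ln P(H,t)=-\Pd(H)
\end{equation}
uniformly for $H$ in compact subsets of $\mathbb R$. Moreover $H(t)$ satisfies the large deviation principle with speed $1/\sqrt t$ and good rate function $\Pd$. This function is real analytic on $\mathbb R$, and}
\begin{equation}\label{tails}
\Pd(H)\simeq
\begin{cases}
\frac4{15\pi}|H|^{5/2}, & H\to-\infty,\\[2pt]
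H^2/\sqrt{2\pi}, & H\to0,\\[2pt]
\frac43H^{3/2}, & H\to+\infty.
\end{cases}
\end{equation}

Here $\simeq$ means that the ratio tends to $1$. Apart from textbook facts, the proof uses only the generating function (\ref{gen}) below. It needs no trace expansion, no Freidlin-Wentzell theory and no inverse scattering. Routine estimates on the Airy kernel, and the calculus that gives analyticity and (\ref{tails}), are written out in the Supplementary Material.

Several ingredients have earlier sources. The representation (\ref{rep}) is due to Gorin and Sodin \cite{GS}. Krajenbrink and Le Doussal \cite{KL18} observed that the mean density of the Airy process alone reproduces the short-time generating function, and suggested concentration of measure as the reason. The special role of the largest weight is familiar from the large deviations of weighted sums \cite{BGR,MNP} and of random spectral measures \cite{GR}. What we add is the observation that the fluctuations of this weight account for the branch (\ref{branch2}), and the short argument that turns this into a proof.

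\medskip
{\it The height as a sum of exponential variables.} Let $a_1>a_2>\cdots$ be the Airy point process, that is, the determinantal process with kernel
\begin{equation}\label{kernel}
K(x,x')=\frac{\Ai(x)\Ai'(x')-\Ai'(x)\Ai(x')}{x-x'} .
\end{equation}
Set $w_k=e^{t^{1/3}a_k}$ and $S=e^{H(t)}/\sqrt{4\pi t}$. The sum $\sum_kw_k$ has a finite mean. The exact formula of \cite{SS,CLR,Dot,ACQ}, from which Ref.~\cite{LMRS} also starts, can be written \cite[Theorem 2.1]{BG}
\begin{equation}\label{gen}
\big\langle e^{-zS}\big\rangle=\Big\langle\prod_{k\ge1}\frac1{1+zw_k}\Big\rangle,\qquad z\ge0,
\end{equation}
where $\langle\cdot\rangle$ denotes expectation. Each factor is the Laplace transform of an exponential law. Hence \cite{GS}
\begin{equation}\label{rep}
S\overset{\rm law}{=}\sum_{k\ge1}w_kE_k ,
\end{equation}
with $E_k$ exponential variables of mean $1$, independent of each other and of the $a_k$. For fixed weights, the density of such a sum is given by the Chernoff exponent up to a simple prefactor.

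\medskip
{\bf Lemma 1.} {\it Let $w_1\ge w_2\ge\cdots>0$ be a fixed summable sequence, and $L(z)=\sum_k\ln(1+zw_k)$. Then $\sum_kw_kE_k$ has a continuous density $f\le1/w_1$, and for $s>0$}
\begin{align}
f(s)&\le(z+1/w_1)\,e^{zs-L(z)}\quad\text{for all }z>-1/w_1,\label{up}\\
f(s)&\ge\frac1{es}\,e^{zs-L(z)}\quad\text{for some }z>-1/w_1.\label{low}
\end{align}

{\it Proof.} The density $g$ of $w_1E_1+w_2E_2$ is continuous and at most $1/w_1$. By dominated convergence the same holds for $f(s)=\langle g(s-\sum_{k\ge3}w_kE_k)\rangle$, and $f$ is the pointwise limit of the densities of the partial sums. Convolution preserves log-concavity \cite{Prekopa}, so $f$ is log-concave.

For $z>-1/w_1$ consider the tilted density $f_z(r)=e^{L(z)-zr}f(r)$. Its Laplace transform shows that it is the density of the same sum with weights $w_k/(1+zw_k)$. Thus $f_z\le z+1/w_1$, which is (\ref{up}). The mean of $f_z$ is $\sum_kw_k/(1+zw_k)$. It decreases continuously from $+\infty$ to $0$, so we can choose $z$ to make it equal to $s$. Jensen's inequality for the concave function $\ln f_z$, and then the positivity of relative entropy, give
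\[
\ln f_z(s)\ge\int_0^\infty\! f_z\ln f_z\ge\int_0^\infty\! f_z(r)\ln\frac{e^{-r/s}}s\,dr=-\ln(es).
\]
This standard entropy argument (cf.~\cite{BM}) yields (\ref{low}). \finis

\medskip
{\it Only the largest weight fluctuates.} Write $u_\pm=\max(\pm u,0)$, and let $N(u)$ be the number of Airy points above $u$. As for any determinantal process with Hermitian kernel, $N(u)$ is distributed as a sum of independent Bernoulli variables \cite[Theorem 7]{HKPV}. Let $m(u)$ be its mean and $N_0(u)=\frac2{3\pi}u_-^{3/2}$. The asymptotics of the Airy function give (Supplementary Material, Sec.~1)
\begin{gather}
|m(u)-N_0(u)|+\Var\,N(u)\le C(1+u_-),\label{meanvar}\\
\ln m(u)\simeq-\tfrac43u^{3/2}\quad\text{as }u\to+\infty.\label{meantail}
\end{gather}
The Bernoulli representation implies $1-e^{-m(u)}\le\Prob(a_1>u)\le m(u)$. Therefore
\begin{equation}\label{moments}
\big\langle e^{2(a_1)_-}\big\rangle<\infty,\qquad
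\big\langle e^{c\,(a_1)_+^{3/2}}\big\rangle<\infty\quad\text{for }c<\tfrac43,
\end{equation}
and $V=(\ln w_1)_+=t^{1/3}(a_1)_+$ satisfies, for $v>0$,
\begin{equation}\label{top}
\lim_{t\to0}\sqrt t\,\ln\Prob(V>v)=-\tfrac43v^{3/2}.
\end{equation}
In contrast, the bulk of the weights does not fluctuate on this scale. Define
\[
n_t(w)=\sqrt t\;\#\{k:w_k>w\},\qquad n_0(w)=\tfrac2{3\pi}(\ln w)_-^{3/2},
\]
and $\Delta=\int_0^\infty|n_t(w)-n_0(w)|\,dw$.

\medskip
{\bf Lemma 2.} {\it For each $\delta>0$, $\sqrt t\,\ln\Prob(\Delta>\delta)\to-\infty$ as $t\to0$.}

\smallskip
{\it Proof.} Fix $\lambda>0$ and $M>1$. For $|b|\le1$ we have $e^{\pm\lambda b}\le1\pm\lambda b+e^\lambda b^2$. Applied to each centered Bernoulli variable, this gives $\langle e^{\pm\lambda(N(u)-m(u))}\rangle\le\exp(e^\lambda\Var\,N(u))$. By (\ref{meanvar}),
\[
\big\langle e^{\lambda|N(u)-N_0(u)|}\big\rangle\le e^{C_\lambda(1+u_-)} .
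\]
With $u=t^{-1/3}\ln w$ this says that $\langle e^{F(w)}\rangle\le1$, where
\[
F(w)=\frac\lambda{\sqrt t}|n_t(w)-n_0(w)|-C_\lambda\big(1+t^{-1/3}(\ln w)_-\big).
\]
By Jensen's inequality, the average $\bar F$ of $F$ over $[0,M]$ also satisfies $\langle e^{\bar F}\rangle\le1$. When $w_1\le M$ we have $\bar F\ge\lambda\Delta/(M\sqrt t)-2C_\lambda t^{-1/3}$. Markov's inequality and (\ref{top}) now give
\[
\limsup_{t\to0}\sqrt t\ln\Prob(\Delta>\delta)\le-\min\Big(\frac{\lambda\delta}M,\frac43(\ln M)^{3/2}\Big).
\]
Let $\lambda\to\infty$ and then $M\to\infty$. \finis

\medskip
{\it The density at short time.} From now on $f$ and $L$ are those of Lemma 1 for the random weights $w_k$. Put $y=e^H/\sqrt{4\pi}$ and $s=y/\sqrt t$. By (\ref{rep}),
\begin{equation}\label{density}
P(H,t)=s\,\langle f(s)\rangle .
\end{equation}
This is continuous in $H$, because $f\le1/w_1\le e^{(a_1)_-}$, which is integrable. The exponent in Lemma 1 equals $-[\Psi_t(z)-zy]/\sqrt t$, where
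\begin{equation}\label{Psit}
\Psi_t(z)=\sqrt t\,L(z)=\int_0^{w_1}\frac{z\,n_t(w)}{1+zw}\,dw .
\end{equation}
Replacing $n_t$ by $n_0$ gives, for $z\ge-1$,
\begin{equation}\label{Psi}
\Psi(z)=\int_0^1\frac{z\,n_0(w)}{1+zw}\,dw=-\frac{\Li_{5/2}(-z)}{\sqrt{4\pi}} .
\end{equation}
The last equality follows by expanding in $z$, since $\int_0^1w^{p-1}n_0(w)\,dw=p^{-5/2}/\sqrt{4\pi}$. The integral shows that $\Psi$ is strictly concave, that $\Psi(0)=0$ and $\Psi(\infty)=\infty$, and that $\Psi'$ decreases from $\Psi'(-1)=e^{H_c}/\sqrt{4\pi}$ to $0$.

For $y>0$ and $v\ge0$ define
\begin{align}
J(y,v)&=\max_{z\ge-e^{-v}}\,[\Psi(z)-zy],\label{J}\\
\Phi(H)&=\min_{v\ge0}\,\big[\tfrac43v^{3/2}+J(y,v)\big].\label{minmax}
\end{align}
Let $z_y$ be the solution of $\Psi'(z_y)=y$ if $H\le H_c$, and $z_y=-1$ if $H\ge H_c$. The maximum in (\ref{J}) is attained at $\max(z_y,-e^{-v})$. It follows that $J$ is nonnegative and continuous, and that $\Phi$ is continuous.

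We first prove (\ref{main}) with $\Phi$ in place of $\Pd$. In both bounds we let $H$ vary with $t$ and converge to a finite limit as $t\to0$. Since $\Phi$ is continuous, this gives uniformity on compact sets.

\medskip
{\it Lower bound.} Fix $v>0$ and a small $\eps>0$, and consider the event
\[
A=\{V>v,\ \Delta\le\eps(1-e^{-v})\}.
\]
By (\ref{top}) and Lemma 2, $\sqrt t\ln\Prob(A)\to-\frac43v^{3/2}$. On $A$, every $z>-1/w_1$ satisfies $z>-e^{-v}$, and
\[
\Psi_t(z)\le\Psi(z)+\eps|z|\le\Psi(z)+\eps z+2\eps .
\]
Indeed, for $z\ge0$ we use $1+zw\ge1$ in (\ref{Psit}) and (\ref{Psi}). For $z<0$ we discard the negative contribution of $w>1$ to (\ref{Psit}), and use $1+zw\ge1-e^{-v}$ for $w\le1$. Thus $\Psi_t(z)-zy\le J(y-\eps,v)+2\eps$ on $A$ for every $z>-1/w_1$. By (\ref{low}) and (\ref{density}),
\[
P(H,t)\ge e^{-1}\,\Prob(A)\,e^{-[J(y-\eps,v)+2\eps]/\sqrt t}.
\]
Let $t\to0$, then $\eps\to0$, and optimize over $v>0$. This gives $\liminf\sqrt t\ln P(H,t)\ge-\Phi(H)$.

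\medskip
{\it Upper bound.} Let $\hat z$ be the maximizer that defines $J(y,V)$. We have $|\hat z|\le B$, with $B$ a constant for $H$ in a compact set. Fix $0<\eps<1$ and choose $z=(1-\eps)\hat z$. Then $1+zw\ge\eps$ on $[0,e^V]$, an interval that contains the supports of $n_t$ and $n_0$. Hence $z>-1/w_1$ and $|\Psi_t(z)-\Psi(z)|\le B\Delta/\eps$. On the event $\Delta\le\eps^2$, the concavity of $\Psi$ and (\ref{minmax}) give
\begin{align*}
\Psi_t(z)-zy&\ge(1-\eps)J(y,V)-B\eps\\
&\ge(1-\eps)\big[\Phi(H)-\tfrac43V^{3/2}\big]-B\eps .
\end{align*}
Now $V^{3/2}/\sqrt t=(a_1)_+^{3/2}$ does not depend on $t$. So on this event (\ref{up}) yields
\begin{multline*}
f(s)\le\big(B+e^{(a_1)_-}\big)\,e^{\frac43(1-\eps)(a_1)_+^{3/2}}\\
\times e^{-[(1-\eps)\Phi(H)-B\eps]/\sqrt t}.
\end{multline*}
By (\ref{moments}) the random prefactor has a finite mean, independent of $t$. On the event $\Delta>\eps^2$ we use $f\le e^{(a_1)_-}$. By the Cauchy-Schwarz inequality its contribution to $\langle f(s)\rangle$ is at most $C\,\Prob(\Delta>\eps^2)^{1/2}$, which is negligible by Lemma 2. Insert both bounds in (\ref{density}), and let $t\to0$ and then $\eps\to0$. This gives $\limsup\sqrt t\ln P(H,t)\le-\Phi(H)$.

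\medskip
{\it The two branches.} We now check that $\Phi=\Pd$. When the maximum in (\ref{J}) is at the endpoint $z=-e^{-v}$, the bracket in (\ref{minmax}) equals
\[
G(v)=\tfrac43v^{3/2}+\Psi(-e^{-v})+ye^{-v}.
\]
Its derivative is $G'(v)=e^{-v}[W(v)-e^H]/\sqrt{4\pi}$, with
\begin{equation}\label{W}
W(v)=e^v\big[\Li_{3/2}(e^{-v})+4\sqrt{\pi v}\,\big].
\end{equation}
The bracket in (\ref{W}) has derivative $2\sqrt{\pi/v}-\sum_{k\ge1}e^{-kv}/\sqrt k$. This is positive, because the sum is at most the corresponding integral over $k>0$, which is $\sqrt{\pi/v}$. So $W'>0$, and $W$ increases from $W(0)=e^{H_c}$ to $+\infty$.

If $H\le H_c$, then $G$ is increasing. The bracket in (\ref{minmax}) is continuous in $v$. It equals $\frac43v^{3/2}+J(y,0)$ as long as $-e^{-v}\le z_y$, and $G(v)$ afterwards. It is therefore increasing, and $\Phi(H)=J(y,0)$. This is (\ref{branch1}).

If $H\ge H_c$, then $z_y=-1$ and the maximum in (\ref{J}) is always at the endpoint. Hence $\Phi(H)=\min_{v\ge0}G(v)$, attained where $W(v)=e^H$. With $z=-e^{-v}$ this is (\ref{branch2}). The proof of (\ref{main}) is complete.

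\medskip
{\it Large deviation principle.} Integrating (\ref{main}) gives the large deviation lower bound for open sets and the upper bound for compact sets. By \cite[Lemma 1.2.18]{DZ}, it remains to check exponential tightness.

Given the weights, Chernoff's inequality bounds the probability of $\sqrt t\,S\le y$ (for $z>0$), and that of $\sqrt t\,S\ge y$ (for $-1/w_1<z<0$), by $e^{-[\Psi_t(z)-zy]/\sqrt t}$. Let $M>1$, and suppose that $w_1\le M$ and $\Delta\le1/M$. For $(y,z)=(1/M,M)$ we have $\Psi_t(z)-zy\ge\Psi(M)-2$. For $(y,z)=(M^2,-1/(2M))$ we have $\Psi_t(z)-zy\ge M/2-2$, since $\int n_t\le2$. Together with (\ref{top}) and Lemma 2, this shows that
\begin{multline*}
\limsup_{t\to0}\sqrt t\,\ln\Prob\big(\sqrt t\,S\notin[1/M,M^2]\big)\\
\le-\min\big(\Psi(M)-2,\ M/2-2,\ \tfrac43(\ln M)^{3/2}\big).
\end{multline*}
The right side tends to $-\infty$ with $M$. Since $\sqrt t\,S=e^{H(t)}/\sqrt{4\pi}$, this is the required tightness.

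\medskip
{\it Fermions at the edge.} For $z\ge0$ the right side of (\ref{gen}) is $\langle e^{-\Psi_t(z)/\sqrt t}\rangle$, where $\Psi_t(z)\ge0$ and $|\Psi_t(z)-\Psi(z)|\le z\Delta$. Lemma 2 therefore gives at once
\begin{equation}
\lim_{t\to0}\sqrt t\,\ln\big\langle e^{-zS}\big\rangle=\frac{\Li_{5/2}(-z)}{\sqrt{4\pi}},\qquad z\ge0 .
\end{equation}
This is the Fredholm determinant estimate of \cite{LMRS}. Through the mapping of \cite{Dean}, which we do not reprove, it describes the rightmost fermion in a harmonic trap at the high temperature end of the edge scaling regime.

\medskip
In conclusion, both branches of the short-time droplet rate function follow from the single formula (\ref{minmax}). Its minimizer is $v=0$ for $H\le H_c$ and is positive for $H>H_c$. The extra term in (\ref{branch2}) is the Tracy-Widom cost of moving the top Airy point to $v/t^{1/3}$. This also offers an answer to a question of Tsai \cite[Remark 2.6]{Tsai}, who asked why the extremum changes type at $H_c$: below $H_c$ one maximizes over the tilt $z$, while above it the tilt is tied to the top point, whose position is chosen to minimize the total cost. Our argument concerns the one-point law, at leading exponential order. Unlike the weak noise theory \cite{LT,Tsai}, it relies on the exact formula and does not describe the optimal history of the interface.

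\newpage
\begin{widetext}

\begin{center}
{\large SUPPLEMENTARY MATERIAL}
\end{center}

Section 1 proves the two estimates on the Airy process used in the Letter. Sections 2 and 3 prove the last sentence of the Theorem.

\section{1. Mean and variance of the number of Airy points}

Sharper forms of (\ref{meanvar}) and (\ref{meantail}) are known \cite{Sosh}, and have been combined with the determinantal structure to obtain concentration bounds, for instance in \cite{DV}. The crude versions that we need have a direct proof.

As $x\to-\infty$, with $\theta=\frac23|x|^{3/2}-\frac\pi4$, one has \cite{DLMF}
\begin{equation}\label{airy}
\Ai(x)=\frac{\cos\theta+O(|x|^{-3/2})}{\sqrt\pi\,|x|^{1/4}},\qquad
\Ai'(x)=\frac{|x|^{1/4}}{\sqrt\pi}\big[\sin\theta+O(|x|^{-3/2})\big].
\end{equation}
As $x\to+\infty$, $\ln\Ai(x)\simeq-\frac23x^{3/2}$. The mean density is
\[
K(x,x)=\Ai'(x)^2-x\,\Ai(x)^2=\int_x^\infty\Ai(r)^2\,dr .
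\]
The first expression shows that $K(x,x)-\sqrt{|x|}/\pi$ is bounded for $x\le0$. The second shows that $\ln K(x,x)\simeq-\frac43x^{3/2}$ as $x\to+\infty$. Since $m(u)=\int_u^\infty K(x,x)\,dx$, we obtain (\ref{meantail}) and the bound on the mean in (\ref{meanvar}).

The Airy kernel is a projection, so $\int_{\mathbb R}K(x,x')^2dx'=K(x,x)$. Consequently
\[
\Var\,N(u)=\int_u^\infty K(x,x)\,dx-\int_u^\infty\!\!\int_u^\infty K(x,x')^2\,dx\,dx'=\int_u^\infty R(x)\,dx,
\qquad R(x)=\int_{-\infty}^uK(x,x')^2\,dx' .
\]
Because $R(x)\le K(x,x)$, the points $x\in[u,u+1]\cup[0,\infty)$ contribute at most $C(1+\sqrt{u_-})$.

The remaining points satisfy $u+1<x<0$ and fill a length at most $u_-$. For these, and for $x'<u$, put $d=x-x'\ge1$. By (\ref{airy}), $|\Ai(x)|\le C(1+|x|)^{-1/4}$ and $|\Ai'(x)|\le C(1+|x|)^{1/4}$ on the negative axis. The ratio of $1+|x|$ and $1+|x'|$, in either order, is at most $1+d$. So (\ref{kernel}) gives $|K(x,x')|\le C(1+d)^{1/4}/d$, and
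\[
R(x)\le C\int_1^\infty r^{-3/2}\,dr\le C' .
\]
This proves the bound on the variance in (\ref{meanvar}).

\section{2. Analyticity of $\Pd(H)$}

Let $z(H)$ be the optimizer in (\ref{branch1}) or (\ref{branch2}). As shown in the Letter, it is determined by
\begin{equation}\label{stat}
e^H=\sqrt{4\pi}\,\Psi'(z)=-\frac{\Li_{3/2}(-z)}z\quad(H\le H_c),\qquad\qquad
e^H=W(v),\ \ z=-e^{-v}\quad(H\ge H_c).
\end{equation}
Since $\Psi''<0$ on $(-1,\infty)$ and $W'>0$ on $(0,\infty)$, the function $z(H)$ is analytic for $H\ne H_c$. By stationarity, on both branches
\begin{equation}\label{deriv}
\Pd'(H)=-\frac{z(H)\,e^H}{\sqrt{4\pi}} .
\end{equation}

Near $H_c$ we use the classical expansion $\Li_{3/2}(e^{-v})=U(v)-2\sqrt{\pi v}$, where $U$ is analytic at $v=0$ \cite{DLMF}. Put $z=-e^{-q^2}$, with $q\le0$ on the first branch and $q\ge0$ on the second. The two equations (\ref{stat}) then become the single equation
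\[
e^H=e^{q^2}\big[U(q^2)+2\sqrt\pi\,q\big].
\]
Its right side is analytic at $q=0$, with derivative $2\sqrt\pi\neq0$. Hence $q$ and $z$ are analytic functions of $H$ near $H_c$. As $\Pd$ is continuous, (\ref{deriv}) shows that it is analytic there too.

\section{3. Asymptotic behavior of $\Pd(H)$}

As $H\to-\infty$ we have $z\to+\infty$, and by (\ref{stat})
\[
ze^H=-\Li_{3/2}(-z)=\frac2{\sqrt\pi}\int_0^\infty\frac{\sqrt r\,dr}{1+e^r/z}\simeq\frac4{3\sqrt\pi}(\ln z)^{3/2}.
\]
Thus $\ln z\simeq|H|$, and (\ref{deriv}) gives $\Pd'(H)\simeq-\frac2{3\pi}|H|^{3/2}$.

At $H=0$ we have $z=0$ and $\Pd(0)=0$. Nearby, $e^H=1-2^{-3/2}z+O(z^2)$. Thus $z\simeq-2^{3/2}H$ and $\Pd'(H)\simeq\sqrt{2/\pi}\,H$.

As $H\to+\infty$ we have $v\to\infty$ and $e^H=W(v)\simeq4\sqrt{\pi v}\,e^v$. Thus $v\simeq H$ and $\Pd'(H)=e^{H-v}/\sqrt{4\pi}\simeq2\sqrt H$.

Integrating these three estimates gives (\ref{tails}) and completes the proof of the Theorem. \finis

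\end{widetext}
\end{document}
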